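\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tuple}[1]{\langle#1\rangle}
\newcommand{\SV}{\Sigma_V}
\newcommand{\SE}{\Sigma_E}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\key}{\mathit{key}}

\begin{document}
\sloppy

\title{Computing Crisp Bisimulations for Fuzzy Structures\\ with Linear Working Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Paige--Tarjan algorithm and its extension to fuzzy graphs owe their speed to counters and search trees that can be as large as the graph itself. On a dense graph with $n$ vertices they use $\Theta(n^2)$ words of working memory, and doing without them has meant cubic time. We study the largest crisp bisimulation of a fuzzy graph over a fixed signature when the graph is a read-only matrix and only $O(n)$ words of working memory are available. First, we give a deterministic algorithm with running time $O(l n^2\log n)$, where $l$ bounds the number of different positive degrees in a row. For dense crisp graphs this is the Paige--Tarjan bound, obtained with no counters. Second, we prove that the three-way splitting step of these algorithms, viewed as an online problem, needs $\Omega(n^2\min\{l,n^2/S\})$ probes when $S$ bits are kept between steps, for $l\ge 2$ and $n\le S\le n^2/8$. With linear memory and arbitrary degrees, that step therefore takes almost cubic time. Third, we show that bisimulation itself escapes this bound. A randomized algorithm computes it with high probability in time $O(n^{2.8}\log^2 n)$ with $O(n)$ words, for arbitrary degrees.
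\end{abstract}

\section{Introduction}

Fuzzy automata, fuzzy transition systems, weighted social networks and interpretations of fuzzy description logics can all be presented as graphs whose edges and vertex labels carry degrees from $[0,1]$. The largest crisp bisimulation of such a graph determines which vertices can be merged when the structure is minimized. When all degrees are $0$ or $1$, it is ordinary bisimilarity.

The result of this computation is a partition of the $n$ vertices and occupies $O(n)$ words. The fast algorithms that produce it write much more: they maintain a record for every edge. Fuzzy relations are often dense, and their entries can often be computed on demand from descriptions of the two vertices. In that situation the auxiliary records are the only object of quadratic size. This article asks whether they are needed.

\subsection{Related Work}

Let $m$ be the number of nonzero edges. Kanellakis and Smolka~\cite{KS90} computed bisimilarity of crisp graphs in time $O(mn)$. Paige and Tarjan~\cite{PT87} reached $O((m+n)\log n)$ by combining Hopcroft's rule of processing the smaller half~\cite{Hop71} with a three-way split. When a part $Y'$ is removed from a block $Y$, they decide for each predecessor $x$ of $Y'$ whether $x$ still has an edge into $Y\setminus Y'$. For this they keep a counter for every vertex and every block into which it has an edge.

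Nguyen and Tran~\cite{NT20} extended this method to fuzzy graphs. They replace each counter by an ordered map of degrees, called a block-edge, and obtain the time $O((m\log l+n)\log n)$ for $l$ different degrees. Related algorithms deal with fuzzy bisimulations under the G\"odel semantics~\cite{Ng21}, nondeterministic fuzzy transition systems~\cite{Ng24} and weights in arbitrary commutative monoids~\cite{WDMS21}. All of them use working memory of order $m+n$. The earlier matrix algorithms of Stanimirovi\'c {\em et al.}~\cite{SSC19} take time $O(n^3)$.

Memory consumption is a recognized concern in this area; see, for example, \cite{GJ25,JW23}. Jacobs and Wi{\ss}mann~\cite{JW23} avoid per-edge state by recomputing the signatures of vertices. They need $O(m\log n)$ recomputations, each of which may read all successors of a vertex. On dense graphs this bound is again at least cubic. As far as we know, no subcubic algorithm with $O(n)$ words of working memory was available for dense graphs, even crisp ones.

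The lower bounds of Berkholz, Bonsma and Grohe~\cite{BBG17} and of Groote, Martens and de Vink~\cite{GMV23} show that partition refinement needs $\Omega((m+n)\log n)$ work in suitable cost models. They do not involve memory.

\subsection{Motivation and Our Contributions}

We treat the graph as read-only input over a fixed signature and count all other memory. Let $l\geq 1$ bound the number of different positive degrees among the edges that leave one vertex with one label. We prove the following.

\begin{enumerate}
\item If the graph is given as a matrix, its largest crisp bisimulation can be computed deterministically in time $O(ln^2\log n)$ with $O(n)$ words (Theorem~\ref{thm:det}). For dense graphs with bounded $l$, including all dense crisp graphs, this reduces the working memory of~\cite{PT87,NT20} from $\Theta(n^2)$ to $O(n)$ words and keeps their time bound. For sorted successor and predecessor arrays, the same method gives time $O((m\sqrt{ln}+n)\log^2 n)$ with $O(n)$ words (Theorem~\ref{thm:lists}).

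\item The factor $l$ is unavoidable in the three-way split. Suppose that a data structure answers online the queries for which block-edges are used, and keeps $S$ bits between splits, where $n\le S\le n^2/8$. For $l\ge2$ it must probe the matrix $\Omega(n^2\min\{l,n^2/S\})$ times, even if it is randomized (Theorem~\ref{thm:lower}). With $O(n)$ words and arbitrary degrees, this is $\Omega(n^3/\log n)$.

\item Nevertheless, for arbitrary degrees the largest crisp bisimulation of a graph given as a matrix can be computed in time $O(n^{2.8}\log^2 n)$ with $O(n)$ words, by a randomized algorithm with error probability $O(n^{-3})$ (Theorem~\ref{thm:rand}). This algorithm does not answer those queries for every vertex. It only finds the vertices whose answers disagree.
\end{enumerate}

The lower bound concerns the splitting step. We prove no superquadratic lower bound for computing the partition, and we do not claim that the exponent $2.8$ is optimal.

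The skeleton of our algorithms and the keys used for splitting are adapted from~\cite{PT87,NT20}. Searching for a surviving edge in place of counting is the idea behind watched literals. Its known optimal implementation stores a position for every list~\cite{Gent13}, whereas our search stores nothing. Running two searches in lockstep is familiar from~\cite{ES81}. The lower bound uses the method of Borodin and Cook~\cite{BC82} with a direct product argument of the kind studied in~\cite{NRS98}. In the third result, the separate treatment of columns that are important for many rows is inspired by Chan's dynamic convex hulls~\cite{Chan10}.

\subsection{The Structure of This Work}

Section~\ref{sec:prel} fixes the definitions and the model of computation. Section~\ref{sec:skeleton} gives the skeleton shared by our algorithms. Section~\ref{sec:det} implements it without counters, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:rand} presents the algorithm for arbitrary degrees. Section~\ref{sec:conc} concludes.

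\section{Preliminaries}
\label{sec:prel}

We follow the terminology of~\cite{NT20}. A {\em fuzzy graph} is a tuple $G=\tuple{V,E,L,\SV,\SE}$, where $E:V\times\SE\times V\to[0,1]$ gives the degrees of edges and $L:V\to(\SV\to[0,1])$ labels the vertices. We take $V=\{0,\ldots,n-1\}$ and regard $|\SV|$ and $|\SE|$ as constants. Logarithms are binary unless written $\ln$, and $0\log0=0$.

A non-empty relation $Z\subseteq V\times V$ is a {\em crisp bisimulation} of $G$ if the following hold whenever $Z(x,x')$:
\begin{itemize}
\item $L(x)=L(x')$;
\item if $E(x,r,y)>0$, then $Z(y,y')$ and $E(x,r,y)\le E(x',r,y')$ for some $y'$;
\item if $E(x',r,y')>0$, then $Z(y,y')$ and $E(x',r,y')\le E(x,r,y)$ for some $y$.
\end{itemize}
The largest crisp bisimulation is an equivalence relation. To compute it means to compute its partition.

For $Y\subseteq V$, let $\mu(x,r,Y)=\max_{y\in Y}E(x,r,y)$, where the maximum of the empty set is~$0$. A partition $\bbP$ is {\em stable with respect to $\tuple{Y,r}$} if $\mu(\cdot,r,Y)$ is constant on each of its blocks. It is {\em stable} if this holds for all $Y\in\bbP$ and $r\in\SE$. Let $\bbP_0$ be the partition in which $x$ and $x'$ share a block iff $L(x)=L(x')$ and $\mu(x,r,V)=\mu(x',r,V)$ for all $r$.

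\begin{lemma}[{\cite[Lemma~3.2]{NT20}}]\label{lem:char}
The partition of the largest crisp bisimulation of $G$ is the coarsest stable refinement of $\bbP_0$.
\end{lemma}

We use a word RAM with words of $\Theta(\log n)$ bits. A degree occupies $O(1)$ words, and our algorithms only copy and compare degrees. The input is read-only, and the {\em working memory} is all other memory, including the output. We say that $G$ is {\em given as a matrix} if every value $E(x,r,y)$ and $L(x)(p)$ can be obtained in constant time. Reading a value of $E$ is a {\em probe}.

When the edge label $r$ is fixed, we omit it and speak of the {\em row} $x$, the {\em column} $y$ and the {\em entry} $E(x,y)$. Every row has at most $l$ different positive entries, where $l\ge1$.

\section{The Skeleton of the Algorithms}
\label{sec:skeleton}

Algorithm~\ref{alg:skeleton} is the abstract algorithm of~\cite{NT20}, except that one auxiliary partition $\bbQ$ serves all edge labels. A block of $\bbQ$ is {\em compound} if it contains at least two blocks of $\bbP$. Every choice is resolved in favor of the candidate containing the least vertex, so the run is determined by $G$.

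\begin{algorithm}[ht]
\caption{$\mathsf{Refine}$\label{alg:skeleton}}
\KwIn{a fuzzy graph $G$.}
\KwOut{the partition of the largest crisp bisimulation of $G$.}
$\bbP:=\bbP_0$, $\bbQ:=\{V\}$\;
\While{$\bbQ\ne\bbP$}{
  choose a compound block $Y\in\bbQ$ and a smallest block $Y'\in\bbP$ contained in $Y$\;
  $Y'':=Y\setminus Y'$, and replace $Y$ in $\bbQ$ by $Y'$ and $Y''$\;
  \ForEach{$r\in\SE$}{
    replace $\bbP$ by its coarsest refinement that is stable with respect to $\tuple{Y',r}$ and $\tuple{Y'',r}$\label{step:split}\;
  }
}
\Return $\bbP$\;
\end{algorithm}

A {\em split sequence} starts from the partition $\{V\}$ and repeatedly replaces a block $Y$ by non-empty sets $Y'$ and $Y''=Y\setminus Y'$ with $|Y'|\le|Y|/2$. The partition $\bbQ$ evolves by a split sequence. Every split sequence has fewer than $n$ splits. Each vertex belongs to $Y'$ in at most $\log n$ of them, so
\begin{equation}\label{eq:half}
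\textstyle\sum|Y'|\le n\log n .
\end{equation}

\begin{lemma}\label{lem:skeleton}
Algorithm~\ref{alg:skeleton} is correct. During an iteration, $\bbP$ is stable with respect to $\tuple{B,r}$ for every $r$ and every set $B$ that was a block of $\bbQ$ at some time before that iteration.
\end{lemma}

\begin{proof}
The second assertion holds for $B=V$ by the definition of $\bbP_0$. It holds for every other $B$ by Step~\ref{step:split}, because refining a partition preserves its stability with respect to $\tuple{B,r}$.

Let $\bbS$ be the coarsest stable refinement of $\bbP_0$. It is an invariant that $\bbS$ refines $\bbP$ and $\bbP$ refines $\bbQ$. Indeed, $Y'$ and $Y''$ are unions of blocks of $\bbP$, hence of $\bbS$. Thus $\mu(\cdot,r,Y')$ and $\mu(\cdot,r,Y'')$ are constant on the blocks of $\bbS$, and Step~\ref{step:split} divides none of them. At the end $\bbP=\bbQ$, so $\bbP$ is a stable refinement of $\bbP_0$. Hence $\bbP=\bbS$, and Lemma~\ref{lem:char} applies.
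\end{proof}

We store each partition as an array of block numbers. If $G$ is given as a matrix, then $\bbP_0$ is found in time $O(n^2)$. Choosing $Y$ and $Y'$, listing $Y'$ and $Y''$ in increasing order, and refining $\bbP$ according to given values take time $O(n\log n)$ per iteration. By~\eqref{eq:half}, all values $\mu(x,r,Y')$ can be computed directly in total time $O(n^2\log n)$. All of this needs $O(n)$ words. The only difficulty is $Y''$, which we cannot afford to read in every iteration.

For a fixed edge label, define the {\em key} of a row $x$ in a split by
\[ \key(x)=\big\langle\,\mu(x,Y'),\ \min\{\mu(x,Y'),\mu(x,Y'')\}\,\big\rangle . \]
In a crisp graph, the key says whether $x$ has no edge into $Y'$, edges into $Y'$ but not $Y''$, or edges into both. This is the three-way split of~\cite{PT87}. In a fuzzy graph, it is obtained from the two maxima that the block-edges of~\cite{NT20} supply.

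\begin{lemma}\label{lem:key}
Step~\ref{step:split} amounts to dividing each block of $\bbP$ according to the keys of its vertices.
\end{lemma}

\begin{proof}
The values $\mu(x,Y')$ and $\mu(x,Y'')$ determine the key. Conversely, if the two components of the key differ, they are $\mu(x,Y')$ and $\mu(x,Y'')$. If they are equal, then $\mu(x,Y'')=\mu(x,Y)$, which is constant on the block of $x$ by Lemma~\ref{lem:skeleton}.
\end{proof}

\section{An Implementation without Counters}
\label{sec:det}

\subsection{Computing the Keys}

Place the vertices on a circle in increasing order. Algorithm~\ref{alg:key} finds the best column of $Y'$ and then looks in $Y''$ for one that is at least as good, moving away from it in both directions. It remembers nothing about earlier splits.

\begin{algorithm}[ht]
\caption{$\mathsf{ComputeKey}(x,Y',Y'')$\label{alg:key}}
$d:=\mu(x,Y')$, and let $y\in Y'$ be a column with $E(x,y)=d$\;
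\lIf{$d=0$}{\Return $\tuple{0,0}$}
$d':=0$\;
\ForEach{$z\in Y''$, taking in turn the next unread column clockwise and counterclockwise from $y$}{
  \lIf{$E(x,z)\ge d$}{\Return $\tuple{d,d}$}
  $d':=\max\{d',E(x,z)\}$\;
}
\Return $\tuple{d,d'}$\;
\end{algorithm}

It clearly returns $\key(x)$. The position of each $y\in Y'$ within the sorted list of $Y''$ is computed once per iteration, so the time of a call is proportional to its number of probes.

\begin{example}
Let $n$ be even, and let a row have the entry $1$ in the columns $0,\ldots,n/2-1$ and $0$ elsewhere. Split off the columns $n/2-1,n/2-2,\ldots,1$ one at a time. A search in the direction of increasing indices would pass all $n/2$ zeros in every split. Algorithm~\ref{alg:key} reads at most two entries of $Y''$ per split.
\end{example}

\subsection{Complexity Analysis}

For $a,b\ge0$, let
\[ \eta(a,b)=(a+b)\log(a+b)-a\log a-b\log b . \]
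This is $a+b$ times the binary entropy of $a/(a+b)$. It is nonnegative, concave and positively homogeneous. Hence it is superadditive and nondecreasing in both arguments. In particular,
\begin{equation}\label{eq:eta}
\sum_i\eta(a_i,b_i)\le\eta\Big(\sum_i a_i,\sum_i b_i\Big),
\qquad \eta(a,b)\ge 2\min\{a,b\},
\end{equation}
where the second inequality follows from $\eta(a,a)=2a$. Summing over a split sequence, the terms telescope and give
\begin{equation}\label{eq:tele}
\textstyle\sum\eta(|Y'|,|Y''|)\le n\log n .
\end{equation}

\begin{lemma}\label{lem:scan}
For every row $x$ and every split sequence, the calls of Algorithm~\ref{alg:key} for $x$ make $O(ln\log n)$ probes in total.
\end{lemma}

\begin{proof}
By~\eqref{eq:half}, at most $n\log n$ probes go to the sets $Y'$. Call a search in $Y''$ {\em successful} if it finds an entry that is at least $d$.

An unsuccessful search means that $\mu(x,Y'')<\mu(x,Y)$. For each $z\in Y''$, the maximum of the row over the block of $z$ then strictly decreases. This happens at most $l$ times for each $z$. So unsuccessful searches make at most $ln$ probes.

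Now fix a positive entry $d$ of the row. Call a column $z$ {\em high} if $E(x,z)\ge d$, and {\em low} otherwise. Two low columns of the same block belong to the same {\em gap} if one of the two arcs joining them contains no high column of that block. The gaps partition the low columns. Let
\[ \Psi=\sum_{\Gamma}|\Gamma|\log|\Gamma| , \]
where $\Gamma$ ranges over the gaps of all current blocks. Then $0\le\Psi\le n\log n$.

Every split, whether or not its search uses the value $d$, changes the gaps in two stages. First, each gap $\Gamma$ of $Y$ is cut into the pieces $\Gamma\cap Y'$ and $\Gamma\cap Y''$. By~\eqref{eq:eta}, this decreases $\Psi$ by at most $\eta(|Y'|,|Y''|)$. Second, pieces are merged into the gaps of $Y'$ and $Y''$, which cannot decrease $\Psi$. By~\eqref{eq:tele}, the increases in all second stages add up to at most $2n\log n$.

Consider a successful search with the value $d$, starting from $y$. Let $a$ and $b$ be the numbers of low columns of $Y''$ that precede the first high column of $Y''$ in the two directions from~$y$. The search makes at most $2\min\{a,b\}+2$ probes. These two sets of low columns are disjoint, and together they form one gap of $Y''$ unless both are empty. Since $y$ is a high column of $Y$, each of the two sets is a union of pieces. Thus the second stage can be carried out by first forming these sets and then merging them. It increases $\Psi$ by at least $\eta(a,b)\ge2\min\{a,b\}$.

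So, apart from two probes per search, the successful searches with the value $d$ make at most $2n\log n$ probes. There are at most $l$ values $d$ and fewer than $n$ searches in all.
\end{proof}

Summing over the rows and edge labels, and adding the costs listed in Section~\ref{sec:skeleton}, we obtain the first result.

\begin{theorem}\label{thm:det}
The largest crisp bisimulation of a fuzzy graph given as a matrix can be computed deterministically in time $O(ln^2\log n)$ with $O(n)$ words of working memory.
\end{theorem}

\subsection{Graphs Given by Adjacency Arrays}

\begin{theorem}\label{thm:lists}
Suppose that, for each vertex and edge label, the successors and the predecessors are given with their degrees in read-only arrays sorted by vertex. Then the largest crisp bisimulation can be computed deterministically in time $O((m\sqrt{ln}+n)\log^2 n)$ with $O(n)$ words of working memory.
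\end{theorem}

\begin{proof}
Maintain the partitions as in~\cite{PT87}, without the counters. This takes $O(n)$ words and provides in constant time a compound block $Y$ and a block $Y'$ with $|Y'|\le|Y|/2$. Any such choice works in Lemma~\ref{lem:skeleton}. Also keep each block of $\bbQ$ in a balanced search tree. By~\eqref{eq:half}, updating the trees takes total time $O(n\log^2 n)$.

In each iteration, read the edges entering $Y'$. This gives every predecessor $x$ its value $d=\mu(x,Y')$ and a column attaining it. All other vertices have the key $\tuple{0,0}$ and need not be visited. Each edge is read at most $\log n$ times, so grouping the predecessors by sorting their keys takes total time $O(m\log^2 n)$.

If a row has at most $\sqrt{ln}$ nonzero entries, compute $\mu(x,Y'')$ by reading them all. Such rows cost $O(m\sqrt{ln}\log n)$ in total. For the at most $m/\sqrt{ln}$ other rows, use the search of Algorithm~\ref{alg:key}. A probe, or a move to the next column, takes time $O(\log n)$. By Lemma~\ref{lem:scan}, each of these rows costs $O(ln\log^2 n)$.
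\end{proof}

\begin{remark}
The setting with counting successors of~\cite{NT20} does not have this difficulty. There, two rows of a block stay together iff they have the same multiset of entries in $Y'$, so $Y''$ is never read. Two such multisets can be compared in time $O(|Y'|\log n)$ by sorting them. Sorting the rows with this comparison gives, by~\eqref{eq:half}, total time $O(n^2\log^3 n)$ with $O(n)$ words, for any $l$.
\end{remark}

\section{A Lower Bound for Computing the Keys}
\label{sec:lower}

In the {\em key problem}, an algorithm has probe access to an $n\times n$ matrix. It receives the splits of a split sequence one at a time. After each split, and before the next, it must output the keys of all rows. We allow unlimited preprocessing, unlimited memory while a split is processed, and free access to the earlier splits and to a random string. The only restriction is that the state kept after preprocessing and between splits has $S$ bits. Earlier outputs cannot be read back.

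\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large, $l\ge2$ and $n\le S\le n^2/8$. Suppose that an algorithm for the key problem keeps $S$ bits and answers the whole split sequence correctly with probability at least $2/3$, on every input with at most $l$ different positive entries per row. Then on some such input its expected number of probes is $\Omega(n^2\min\{l,n^2/S\})$.
\end{theorem}

\begin{proof}
Put
\[ K=\lceil 2S/n\rceil,\qquad N=\lfloor n/(2K)\rfloor,\qquad h=\min\{l-1,N\},\qquad q=nK . \]
Then $2\le K\le\min\{n/2,\,3S/n\}$. Hence $N\ge n/(4K)\ge n^2/(12S)$ and $qN\ge n^2/4$. Also $q\ge2S\ge 2n$.

\smallskip\noindent{\em The input.}
Choose disjoint sets $Y_1,\ldots,Y_K$ of $2N$ columns each. In $Y_k$, designate $N$ {\em hiding columns} and $h$ other columns $c_{k,1},\ldots,c_{k,h}$. For every row $x$, set $E(x,c_{k,j})=d_j$, where $d_j=1-j/(h+1)$.

Call a pair $(x,k)$ a {\em cell}; there are $q$ cells. For each cell, independently choose a uniform hiding column $p_{x,k}$ of $Y_k$ and a uniform bit $b_{x,k}$, and set $E(x,p_{x,k})=b_{x,k}$. All remaining entries are $0$. Each row has at most $h+1\le l$ different positive entries.

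The split sequence first separates $Y_1,\ldots,Y_{K-1}$ from the rest. Then it performs $h$ {\em rounds}. Round $j$ splits off $\{c_{k,j}\}$ for $k=1,\ldots,K$. In that split, $\key(x)=\tuple{d_j,d_j}$ iff $b_{x,k}=1$. Thus the correct outputs of each single round determine all $q$ bits.

\smallskip\noindent{\em One round without memory.}
We claim that a deterministic decision tree of depth $t\le qN/64$ outputs all $q$ bits correctly with probability at most $2^{-0.9q}$. We may assume that no probe is repeated. We also strengthen the tree: a probe of a hiding column in a cell reveals whether this column is $p_{x,k}$ and, if so, reveals $b_{x,k}$. In that case the cell is {\em solved}.

Call a probe of an unsolved cell {\em early} if fewer than $N/2$ hiding columns of that cell were probed before. Given the past, an early probe solves its cell with probability at most $2/N$. If $J$ cells are solved by early probes, then
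\[ \mathbb{E}[2^J]\le(1+2/N)^t\le e^{q/32}. \]
At most $2t/N\le q/32$ further cells are solved. Given the whole transcript, the bits of the unsolved cells are independent and uniform. The probability of success is therefore at most
\[ \mathbb{E}\big[2^{-(q-J-q/32)}\big]\le 2^{-q}\,2^{q/32}\,e^{q/32}\le 2^{-0.9q}. \]

\smallskip\noindent{\em All rounds.}
Fix the random string. For each round and each of the $2^S$ possible states at its start, the algorithm acts as a decision tree during that round. Cut these trees off after $qN/64$ probes. By the union bound, the probability that some round is answered correctly within $qN/64$ probes is at most $h\,2^S\,2^{-0.9q}\le n\,2^{-0.8n}$.

Consequently, with probability at least $1/2$ over the input and the random string, every round uses more than $qN/64\ge n^2/256$ probes. Some input thus forces an expected number of at least $hn^2/512$ probes, and $h=\Omega(\min\{l,n^2/S\})$.
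\end{proof}

For $S=\Theta(n\log n)$, the bound is $\Omega(n^2\min\{l,n/\log n\})$. Lemma~\ref{lem:scan} and the direct $O(n^3)$ method show that it is tight up to a factor $O(\log n)$. The theorem also justifies the block-edges of~\cite{NT20}: for $l=n$, computing the keys with $n^{2+o(1)}$ probes requires $n^{2-o(1)}$ bits.

\section{A Subcubic Implementation for Arbitrary Degrees}
\label{sec:rand}

By Theorem~\ref{thm:lower}, we cannot go on computing all keys. But Step~\ref{step:split} only needs to know where the rows of one block of $\bbP$ disagree. We will estimate the maxima from a small set of columns. An estimate may be wrong for many rows and for a long time. We show that the moments at which this can hide a disagreement are few and can be recognized.

We fix an edge label; each label has its own copy of the structures below. We assume that $n$ is sufficiently large and put
\[ D=\lceil n^{1/5}\rceil . \]
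A block of $\bbQ$ is {\em large} if it has more than $n/D$ vertices. If $Y$ is not large, all values $\mu(x,Y'')$ are computed directly.

\subsection{Data Structures}

Large blocks are processed in {\em phases}. A phase starts with a large block $B=B_0$ and follows the larger parts of its successive splits. Its $t$-th {\em step} is the split with $Y=B_{t-1}$ and $Y''=B_t$. A split is a step of the phase only if $|B\setminus Y''|\le D$. Otherwise it is a {\em restart}: the phase ends, all values $\mu(x,Y'')$ are computed directly, and each of $Y'$ and $Y''$ that is large starts a new phase. A phase also ends after a step that leaves its block no longer large. The first phase starts with $V$.

At the start of a phase we define the following objects.
\begin{itemize}
\item The {\em window} of a row $x$ is
\[ W(x)=\{y\in B : \text{at most $2D$ columns $z\in B$ satisfy } E(x,z)\ge E(x,y)\}. \]
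It has at most $2D$ elements.
\item For $y\in B$, let $F(y)=\{x : y\in W(x)\}$. The column $y$ is {\em popular} if $|F(y)|\ge D^2$, and {\em rare} otherwise. Since $\sum_y|F(y)|\le2Dn$, at most $2n/D$ columns are popular.
\item The set $H$ consists of the popular columns and of $\lceil5(n/D)\ln n\rceil$ columns drawn independently and uniformly from $B$. Thus $|H|=O((n/D)\log n)$, and every column of $B\setminus H$ is rare.
\item For $y\in B$, let
\[ A(y)=\{x\in F(y) : W(x)\text{ contains a rare column $z$ with }E(x,z)\le E(x,y)\}. \]
The column $y$ is {\em listed} if $|A(y)|\le|F(y)|\cdot|B|/(nD)$.
\end{itemize}

The phase stores $B$, $H$, which columns are rare and listed, and the sets $A(y)$ for listed columns. These sets have total size at most $2|B|$. The windows and the sets $F(y)$ are not stored. Three passes over the rows suffice to prepare the phase, each recomputing one window at a time by sorting. The first counts $|F(y)|$, the second counts $|A(y)|$, and the third writes the lists. This takes time $O(n^2\log n)$ and $O(n)$ words.

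As the phase proceeds, it also stores the step at which each column was removed, and a set of {\em touched} rows, which is initially empty.

Write
\[ \mu_t(x)=\mu(x,B_t),\qquad f_t(x)=\mu(x,H\cap B_t). \]
We call $f_t(x)$ the {\em estimate}. Both values are nonincreasing in $t$, and $f_t(x)\le\mu_t(x)$. The row $x$ is {\em exact at $t$} if $f_t(x)=\mu_t(x)$, and {\em masked at $t$} otherwise. Since $t\le D$, the whole history $f_0(x),\ldots,f_t(x)$ can be recomputed in time $O(|H|+D)$ from the stored removal steps.

\subsection{The Revised Splitting Step}

Two rows form an {\em adjacent pair} if they are consecutive, in increasing order, within a block of $\bbP$. For a pair $x,x'$, let $s\geq 0$ be the least index with $f_s(x)\ne f_s(x')$, if there is one. The pair {\em raises an alarm} at step $t$ if
\begin{enumerate}
\item[(a)] $t=s$, or
\item[(b)] $t$ is the least index after $s$ with $\max\{f_t(x),f_t(x')\}<\max\{f_s(x),f_s(x')\}$.
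\end{enumerate}
This can be decided from the two histories up to $t$. A pair raises at most two alarms in a phase.

Algorithm~\ref{alg:step} describes a step.

\begin{algorithm}[ht]
\caption{$\mathsf{Step}$ (the $t$-th step of a phase, with $Y'=B_{t-1}\setminus B_t$)\label{alg:step}}
compute $f_t(x)$ for all rows $x$\;
\ForEach{$y\in Y'$}{
  \lIf{$y$ is rare}{add every row $x$ with $E(x,y)>f_t(x)$ to the touched rows}
  \leIf{$y$ is listed}{flag the rows of $A(y)$}{flag every row $x$ with $E(x,y)>f_t(x)$}\label{line:list}
}
flag all touched rows\label{line:touched}\;
\ForEach{adjacent pair $x,x'$ that contains a flagged row or raises an alarm}{
  {\em inspect} the pair, that is, compute $\mu_t(x)$ and $\mu_t(x')$ directly\;
}
cut each block of $\bbP$ into runs at the inspected pairs with $\mu_t(x)\ne\mu_t(x')$\;
in each block that has a cut, give every row the value $\mu_t$ computed at an end of its run\;
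refine $\bbP$ by these values, where they were assigned, and by the values $\mu(x,Y')$\;
clear the flags\;
\end{algorithm}

If every adjacent pair with $\mu_t(x)\ne\mu_t(x')$ is inspected, then $\mu_t$ is constant on each run and on each block without a cut. In that case Algorithm~\ref{alg:step} performs Step~\ref{step:split} exactly.

\subsection{Correctness}

Call a phase {\em good} if, for every row $x$ and every index $t$ of the phase, fewer than $D$ columns $z\in B_t$ satisfy $E(x,z)>f_t(x)$.

\begin{lemma}\label{lem:window}
In a good phase, if $y\in B$ and $E(x,y)>f_t(x)$, then $y\in W(x)$.
\end{lemma}

\begin{proof}
Among the columns $z\in B$ with $E(x,z)\ge E(x,y)$, fewer than $D$ lie in $B_t$ and at most $D$ lie in $B\setminus B_t$.
\end{proof}

\begin{lemma}\label{lem:status}
In a good phase, let $x$ be a row that is not flagged at step $t$. Then:
\begin{enumerate}
\item if $x$ is masked at some $s\le t$, then it is masked at every $u$ with $s\le u\le t$, and $\mu_u(x)=\mu_s(x)$;
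\item if $x$ is exact at $t-1$, then it is exact at $0,1,\ldots,t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first assertion, let $z\in B_s$ attain $\mu_s(x)$. Since $E(x,z)>f_s(x)$, the column $z$ is outside $H$ and hence rare. If $z$ were removed at a step $u\le t$, then $E(x,z)>f_u(x)$. The row would be touched from step $u$ on, and so flagged at step $t$. Therefore $z\in B_t$, and $\mu_u(x)=E(x,z)>f_u(x)$ for $s\le u\le t$.

For the second assertion, exactness before $t-1$ follows from the first. Suppose that $x$ is masked at $t$, and let $z\in B_t$ attain $\mu_t(x)$. As above, $z$ is rare, and $z\in W(x)$ by Lemma~\ref{lem:window}. We have
\[ f_{t-1}(x)=\mu_{t-1}(x)\ge E(x,z)>f_t(x). \]
So $f_{t-1}(x)$ is attained by a column $y$ that is removed at step $t$. This column satisfies $E(x,y)\ge E(x,z)>f_t(x)$. Hence $y\in W(x)$ and $x\in A(y)$. Whether or not $y$ is listed, line~\ref{line:list} flags $x$, a contradiction.
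\end{proof}

\begin{lemma}\label{lem:detect}
Suppose that the phase is good and that the run has so far agreed with Algorithm~\ref{alg:skeleton}. Then step $t$ inspects every adjacent pair with $\mu_t(x)\ne\mu_t(x')$.
\end{lemma}

\begin{proof}
Assume that neither row is flagged. We show that the pair raises an alarm. The sets $B_0,\ldots,B_{t-1}$ have been blocks of $\bbQ$, so Lemma~\ref{lem:skeleton} gives
\begin{equation}\label{eq:history}
\mu_u(x)=\mu_u(x')\qquad\text{for all }u<t .
\end{equation}

The two rows cannot both be masked at $t-1$. Otherwise, by Lemma~\ref{lem:status}, neither maximum would change at step $t$.

If both are exact at $t-1$, then both are exact at $0,\ldots,t$. By~\eqref{eq:history}, their estimates differ for the first time at $t$. This is an alarm of type~(a).

Finally, suppose that $x$ is exact and $x'$ is masked at $t-1$. Then $x$ is exact at $0,\ldots,t$. Let $s\le t-1$ be the least index at which $x'$ is masked, and let $c=\mu_s(x')$. Before $s$ both rows are exact, so their estimates agree. For $s\le u<t$, Lemma~\ref{lem:status} and~\eqref{eq:history} give
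\[ f_u(x)=\mu_u(x)=\mu_u(x')=c>f_u(x'). \]
Thus the estimates first differ at $s$, and the larger one equals $c$ from $s$ to $t-1$. At step $t$ we still have $\mu_t(x')=c>f_t(x')$. Since $\mu_t(x)\ne c$ and $\mu_t(x)\le\mu_{t-1}(x)=c$, we also have $f_t(x)<c$. This is an alarm of type~(b).
\end{proof}

\begin{lemma}\label{lem:prob}
With probability $1-O(n^{-3})$, all phases are good and the run agrees with Algorithm~\ref{alg:skeleton}.
\end{lemma}

\begin{proof}
The run of Algorithm~\ref{alg:skeleton} is determined by $G$, and so is its division into phases. Imagine that the samples for these phases are drawn in advance. Fix an edge label, a row $x$ and a set $B_t$ of this run. Choose $D$ columns of $B_t$ with the largest entries in the row $x$, breaking ties by index. If the sample contains one of them, fewer than $D$ columns of $B_t$ have entries above $f_t(x)$. The sample misses them all with probability at most
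\[ (1-D/n)^{5(n/D)\ln n}\le n^{-5}. \]
Fewer than $2n$ sets are ever blocks of $\bbQ$. So there are $O(n^2)$ cases, and all phases are good with probability $1-O(n^{-3})$. On this event, Lemma~\ref{lem:detect} and induction show that the two runs agree.
\end{proof}

\subsection{Complexity Analysis}

We assume the event of Lemma~\ref{lem:prob}. The main point is that the sets $A(y)$ are small on average, although one of them may contain all rows.

\begin{lemma}\label{lem:amortize}
The sum of $|A(y)|$ over all steps of all phases, and over all columns $y$ removed in those steps, is $O(D^3n\log n)$.
\end{lemma}

\begin{proof}
Group the phases into {\em chains}: the phase that a restart begins for $Y''$ continues the chain of $Y$, and the phase that it begins for $Y'$ opens a new chain. By~\eqref{eq:half}, the initial blocks of all chains have total size at most $n+n\log n$. It suffices to bound the sum by $2D^3C$ for a chain whose initial block has size $C$.

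Along a chain the block only shrinks. So once a column $z$ is in $W(x)$, it stays there for as long as it remains in the block. In other words, $F(z)$ only grows. Let $I$ be the set of pairs $(x,z)$ such that, in some phase of the chain, $z$ is rare and $z\in W(x)$. For a fixed $z$, all these rows $x$ belong to $F(z)$ in the last phase in which $z$ is rare. Hence $|I|\le CD^2$.

For $(x,z)\in I$, consider the first phase of the chain in which $z\in W(x)$. Let $N(x,z)$ be the set of columns $y$ of its starting block with $E(x,y)\ge E(x,z)$. Then $|N(x,z)|\le2D$. If $x\in A(y)$ in some phase of the chain, then $y\in N(x,z)$ for some $z$ with $(x,z)\in I$. Each column is removed from the chain at most once. The sum is therefore at most $2D|I|\le2D^3C$.
\end{proof}

\begin{lemma}\label{lem:pairs}
Only $O(n\log n)$ different pairs of rows are ever adjacent.
\end{lemma}

\begin{proof}
Initially there are fewer than $n$ adjacent pairs. Suppose that a block of $\bbP$ is divided, and that $k$ of its vertices lie outside a fixed largest part. The other parts contain at most $k$ adjacent pairs. Every new adjacent pair in the largest part encloses one of the $k$ vertices, and different pairs enclose different vertices. So at most $2k$ new pairs appear. Each vertex lies outside the largest part at most $\log n$ times.
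\end{proof}

\begin{theorem}\label{thm:rand}
There is a randomized algorithm that, for a fuzzy graph with arbitrary degrees given as a matrix, runs in time $O(n^{2.8}\log^2 n)$, uses $O(n)$ words of working memory, and returns the partition of the largest crisp bisimulation with probability $1-O(n^{-3})$.
\end{theorem}

\begin{proof}
Correctness follows from Lemmas~\ref{lem:skeleton} and~\ref{lem:prob}. We bound the resources on the event of Lemma~\ref{lem:prob}. The algorithm is stopped if it exceeds these bounds.

\smallskip\noindent{\em Memory.}
A phase removes at most $D$ columns in its steps. By Lemma~\ref{lem:window}, a rare column $y$ touches only rows of $F(y)$, of which there are fewer than $D^2$. So a phase has at most $D^3$ touched rows, and it stores $O(|B|+D^3)$ words. While the phase lasts, $|B|\le|B_t|+D$ and $|B_t|>n/D=\Omega(D^4)$. Its memory is thus $O(|B_t|)$. The current blocks of concurrent phases are disjoint, so all of them together use $O(n)$ words. The temporary memory is also $O(n)$.

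\smallskip\noindent{\em Time.}
Besides the $O(n^2\log n)$ costs of Section~\ref{sec:skeleton}, there are six contributions.
\begin{enumerate}
\item A split of a block that is not large takes time $O(n^2/D)$. The total is $O(n^3/D)$.

\item A phase that ends in a restart has lost more than $D$ columns, counting the restart itself. By~\eqref{eq:half}, there are $O((n/D)\log n)$ restarts, and hence $O((n/D)\log n)$ phases. Restarts and preparations take total time $O((n^3/D)\log^2n)$.

\item In one step, computing the estimates, the flags and the alarms takes time $O(n(|H|+D))$. The total is $O((n^3/D)\log n)$.

\item An inspection takes time $O(|B|)$, and each row is in at most two adjacent pairs. The rows flagged in line~\ref{line:touched} therefore cost $O(D^3n)$ per step, and $O(D^3n^2)$ in total.

\item Consider the rows flagged in line~\ref{line:list} for a column $y$. If $y$ is listed, their inspections cost $O(n|A(y)|)$. Otherwise they lie in $F(y)$ by Lemma~\ref{lem:window}, and their inspections cost
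\[ O(|F(y)|\cdot|B|)=O(nD\,|A(y)|). \]
By Lemma~\ref{lem:amortize}, the total is $O(D^4n^2\log n)$.

\item By Lemma~\ref{lem:pairs}, each phase has $O(n\log n)$ alarms, each costing $O(n)$. Over all phases, this is $O((n^3/D)\log^2n)$.
\end{enumerate}
The sum is $O((n^3/D+D^4n^2)\log^2n)$, which is $O(n^{2.8}\log^2n)$ for $D=\lceil n^{1/5}\rceil$.
\end{proof}

\section{Conclusions}
\label{sec:conc}

For dense graphs given as matrices with a bounded number of degrees per row, the counters of Paige and Tarjan and the block-edges of Nguyen and Tran can be dropped at no asymptotic cost in time. A two-sided search recovers the information that they hold. With arbitrarily many degrees, that information cannot be recovered cheaply: with linear memory, the online key problem needs $\Omega(n^3/\log n)$ probes. The largest crisp bisimulation can still be computed in truly subcubic time with linear memory and high probability, because it depends only on the disagreements between rows.

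Two questions remain open. The first is whether time $n^{2+o(1)}$ and linear working memory are simultaneously possible for arbitrary degrees. By Theorem~\ref{thm:lower}, such an algorithm could not be based on a general solution of the key problem. The second is whether the factor $\sqrt n$ in Theorem~\ref{thm:lists} can be removed for crisp graphs of intermediate density.

\begin{thebibliography}{99}

\bibitem{BBG17}
C.~Berkholz, P.~Bonsma, and M.~Grohe.
Tight lower and upper bounds for the complexity of canonical colour refinement.
{\em Theory of Computing Systems}, 60(4):581--614, 2017.

\bibitem{BC82}
A.~Borodin and S.~Cook.
A time-space tradeoff for sorting on a general sequential model of computation.
{\em SIAM Journal on Computing}, 11(2):287--297, 1982.

\bibitem{Chan10}
T.~M. Chan.
A dynamic data structure for 3-D convex hulls and 2-D nearest neighbor queries.
{\em Journal of the ACM}, 57(3), 2010.

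\bibitem{ES81}
S.~Even and Y.~Shiloach.
An on-line edge-deletion problem.
{\em Journal of the ACM}, 28(1):1--4, 1981.

\bibitem{Gent13}
I.~P. Gent.
Optimal implementation of watched literals and more general techniques.
{\em Journal of Artificial Intelligence Research}, 48, 2013.

\bibitem{GJ25}
J.~F. Groote and D.~N. Jansen.
A state-based $O(m\log n)$ partitioning algorithm for branching bisimilarity.
In {\em CONCUR 2025}, LIPIcs 348, article 18, 2025.

\bibitem{GMV23}
J.~F. Groote, J.~Martens, and E.~P. de~Vink.
Lowerbounds for bisimulation by partition refinement.
{\em Logical Methods in Computer Science}, 19(2), 2023.

\bibitem{Hop71}
J.~Hopcroft.
An $n\log n$ algorithm for minimizing states in a finite automaton.
In {\em Theory of Machines and Computations}, pages 189--196. Academic Press, 1971.

\bibitem{JW23}
J.~Jacobs and T.~Wi{\ss}mann.
Fast coalgebraic bisimilarity minimization.
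{\em Proceedings of the ACM on Programming Languages}, 7(POPL), 2023.

\bibitem{KS90}
P.~C. Kanellakis and S.~A. Smolka.
CCS expressions, finite state processes, and three problems of equivalence.
{\em Information and Computation}, 86(1):43--68, 1990.

\bibitem{Ng21}
L.~A. Nguyen.
Computing the fuzzy partition corresponding to the greatest fuzzy auto-bisimulation of a fuzzy graph-based structure.
arXiv:2107.08542, 2021.

\bibitem{Ng24}
L.~A. Nguyen.
Efficient algorithms for computing bisimulations for nondeterministic fuzzy transition systems.
arXiv:2407.01052, 2024.

\bibitem{NT20}
L.~A. Nguyen and D.~X. Tran.
Computing crisp bisimulations for fuzzy structures.
arXiv:2010.15671, 2020.

\bibitem{NRS98}
N.~Nisan, S.~Rudich, and M.~Saks.
Products and help bits in decision trees.
{\em SIAM Journal on Computing}, 28(3):1035--1050, 1998.

\bibitem{PT87}
R.~Paige and R.~E. Tarjan.
Three partition refinement algorithms.
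{\em SIAM Journal on Computing}, 16(6):973--989, 1987.

\bibitem{SSC19}
S.~Stanimirovi\'c, A.~Stamenkovi\'c, and M.~\'Ciri\'c.
Improved algorithms for computing the greatest right and left invariant Boolean matrices and their application.
{\em Filomat}, 33(9), 2019.

\bibitem{WDMS21}
T.~Wi{\ss}mann, H.-P. Deifel, S.~Milius, and L.~Schr\"oder.
From generic partition refinement to weighted tree automata minimization.
arXiv:2004.01250, 2020.

\end{thebibliography}

\end{document}
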